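# The Resolution of Impurity-Based Splitting Rules for Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Many survival trees, including those of the Global Censored Quantile Random Forest (GCQRF), score a split by the decrease of an impurity computed from each node's own responses. We ask how small a difference in survival a rule of this form can distinguish from a difference in censoring alone. For a node of size $n$, $\beta$-Hölder failure hazards and bounded censoring hazards, the answer in terms of signal-to-noise ratio is of exact order $n^{-(2\beta+2)/(4\beta+5)}$. This is $n^{-2/5}$ without smoothness, and it is always slower than the rate $n^{-1/2}$ of a direct two-sample comparison. The lower bound holds for every impurity, without concavity or continuity assumptions, and an explicit impurity attains it. We also show that GCQRF can be inconsistent in an exponential model with two features, because none of its trees splits on the only relevant one.

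## 1 Introduction

Trees are a standard tool for time-to-event data, and their splitting rules fall into two broad families. Rules in the first family compare the two children directly, usually by a log-rank statistic (Segal, 1988; Ishwaran et al., 2008). Rules in the second assign an impurity to each node and maximize the impurity of the parent minus those of the children (Gordon and Olshen, 1985; Davis and Anderson, 1989). An impurity gives the whole tree an additive objective, which can be tailored to the prediction target and reused for pruning.

Zhou and Peng (2024) brought the second approach to conditional quantile processes. Their GCQRF uses an integrated quantile loss with inverse censoring weights, and it estimates both the quantiles and the censoring distribution within each node. The impurity of a node therefore depends only on the responses in that node, and no model for censoring given the features is needed.

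In this paper we determine what such a self-contained impurity costs. Say that a rule *resolves* effects of size $\epsilon$ if, for every split with a survival effect at least that large, the expected gain exceeds twice the root mean square gain of any split with no survival effect. Effects of order $n^{-1/2}$ can be resolved by an impurity when the children share a censoring distribution, and by a two-sample statistic when they do not. We prove that no impurity can do this under unequal censoring, and we find the best order that an impurity can achieve. For the impurity of GCQRF the loss is more severe, since effects of fixed size can receive a negative gain.

The closest earlier work is Cui et al. (2022). They showed that the Nelson–Aalen estimator in a heterogeneous node concentrates around a hazard contaminated by censoring, and proposed a corrected splitting rule. That bias affects two-sample rules only when the children are themselves heterogeneous. Our obstruction is present even when censoring is independent within each child. Other known limitations concern end cuts (Su, 2025) and interactions without marginal signal (Tan et al., 2024).

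A related literature studies losses for censored outcomes. Dawid and Musio (2014) describe hazard scores that are proper under unspecified independent censoring, Rindt et al. (2022) show that several popular scores are improper, and Jonkers et al. (2026) construct proper scores by accounting for the censoring mechanism. Propriety concerns expected loss and does not determine the noise of a loss fitted within a node. To our knowledge, no lower bound covering all node impurities was previously available.

Our lower bound rests on one observation: pooling two children with different risk sets shifts the phase of an oscillating hazard. Repeating this operation links a smooth effect to a rapidly oscillating one that cannot be detected. The remaining tools are borrowed. They are random local perturbations (Ingster, 1987), the least squares contrast for hazards (Reynaud-Bouret, 2006), and the removal of diagonal terms from quadratic estimators (Bickel and Ritov, 1988).

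Section 2 defines resolution and the proposed impurity. Section 3 develops the pooling identity, Section 4 states the sharp rate, and Section 5 treats GCQRF. We close with discussions in Section 6. The remaining proofs are in the supplement material after the references.

## 2 Impurity Rules and Their Resolution

Consider a node with $n$ i.i.d. observations and a candidate split, and let $X\sim\mathrm{Bernoulli}(1/2)$ indicate the child. Given $X=c$, the failure time $T$ and the censoring time $C$ are independent, with hazards $\lambda_c$ and $\gamma_c$. Follow-up ends at time 1. The response is $O=(Y,\delta)$, where $Y=\min(T,C,1)$ and $\delta=\mathbf 1\{T<\min(C,1)\}$. Let $P_c$ be the law of $O$ in child $c$, and let $R_c(t)=P_c(Y\ge t)$.

Fix $0<a<b$, $L>0$ and $\beta\ge0$, and put $\mu=(a+b)/2$. Write $\|\cdot\|_\beta$ for the Hölder norm on $[0,1]$, which for $\beta=0$ means the supremum norm. Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $(a,b,L,\beta)$.

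**Assumption 1 (Model).** Both $P_0$ and $P_1$ belong to the class $\mathcal P_\beta$ of laws whose hazards $\lambda,\gamma$ are measurable, take values in $[a,b]$, and satisfy $\|\lambda-\mu\|_\beta\le L$.

With $\Lambda_c(t)=\int_0^t\lambda_c$, we measure the survival effect of the split by
$$d(\lambda_0,\lambda_1)=\|\Lambda_0-\Lambda_1\|_{L^2[0,1]}.$$
We call $(P_0,P_1)$ a *null pair* if $\lambda_0=\lambda_1$, whether or not $\gamma_0=\gamma_1$. Let $\mathcal D$, $\mathcal D_0$ and $\mathcal D_1$ be the samples of responses in the parent and the children.

**Definition 1 (Impurity Rule).** An impurity rule is a statistic
$$\Gamma=\tilde I(\mathcal D)-I(\mathcal D_0)-I(\mathcal D_1),\tag{1}$$
where $I$ and $\tilde I$ are integrable functions of an unordered sample. They may depend on $n$ and on $(a,b,L,\beta)$.

The usual case is $\tilde I=I$. In GCQRF, $I$ is the node size times the estimated integrated quantile loss.

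**Definition 2 (Resolution).** The noise level of a statistic $\Gamma$ is
$$\sigma(\Gamma)=\sup_{\text{null pairs}}(\mathbb E\,\Gamma^2)^{1/2}.$$
We say that $\Gamma$ *resolves* $\epsilon$ if $\mathbb E\,\Gamma>2\sigma(\Gamma)$ whenever $d(\lambda_0,\lambda_1)\ge\epsilon$.

Allowing $\tilde I\ne I$ also covers comparisons between splits, in which the parent term cancels. Consider the margin by which $X$ beats an independent fair binary feature $X'$. Averaging this margin over $X'$ gives a statistic of the form (1), with the same mean and no larger noise level. Our lower bounds therefore apply to the margin as well.

We now describe the impurity that will turn out to be optimal. Divide $[0,1)$ into the bins $U_k=[k/K,(k+1)/K)$, $0\le k<K$. Let $\mathcal V$ be the space of functions that are polynomials of degree at most $\lfloor\beta\rfloor$ on each bin. Let $\psi$ be the vector of rescaled Legendre polynomials forming an orthonormal basis of $\mathcal V$. For a sample $\mathcal S$, define
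$$I^*(\mathcal S)=-\sum_{i\ne j}N_i^\top G^{-1}N_j,\qquad N_i=\delta_i\psi(Y_i),\quad G_i=\int_0^{Y_i}\psi\psi^\top dt,\quad G=\sum_iG_i,\tag{2}$$
with sums over $\mathcal S$. Set $I^*(\mathcal S)=0$ if no member of $\mathcal S$ has $Y_i=1$. For $\beta<1$, formula (2) reduces to
$$I^*(\mathcal S)=-\sum_k\frac{D_k(D_k-1)}{E_k},$$
where $D_k$ is the number of failures and $E_k$ the total time at risk in bin $k$. Let $\Gamma^*$ be the rule (1) with $\tilde I=I=I^*$.

## 3 Preliminaries

### 3.1 Expected Gains as Jensen Gaps

Fix an impurity rule. Let $f(P)$ be the expectation of $-I$ on an i.i.d. sample from $P$ of size $\mathrm{Binomial}(n,1/2)$. The parent sample is i.i.d. from $\bar P=(P_0+P_1)/2$, so
$$\operatorname{gap}(P_0,P_1):=f(P_0)+f(P_1)-2f(\bar P)=\mathbb E_{P_0,P_1}\Gamma-\mathbb E_{\bar P,\bar P}\Gamma.\tag{3}$$

Suppose that $\Gamma$ resolves some $\epsilon$ small enough for pairs with $d\ge\epsilon$ to exist. Then $\sigma(\Gamma)<\infty$. Also $\sigma(\Gamma)>0$, because all laws in $\mathcal P_\beta$ have the same null sets. We may therefore rescale so that $\sigma(\Gamma)=1$. Whenever $P_0,P_1,\bar P\in\mathcal P_\beta$, identity (3) gives
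$$\operatorname{gap}(P_0,P_1)\le2\ \text{ if }\lambda_0=\lambda_1,\qquad \operatorname{gap}(P_0,P_1)\ge1\ \text{ if }d(\lambda_0,\lambda_1)\ge\epsilon.\tag{4}$$

### 3.2 Pooling as a Phase Shift

For a smooth real function $w$ with $w(0)=0$, let $P[\lambda,w]$ be the law with failure hazard $\lambda$ and
$$\Pr(Y\ge t)=e^{-2\mu t}\{1+w(t)\}.$$
Its censoring hazard is $2\mu-\lambda-w'/(1+w)$. Hence there is $c_0>0$ such that $P[\lambda,\pm w]\in\mathcal P_\beta$ whenever $\|\lambda-\mu\|_\beta\le c_0$ and $\|w'\|_\infty\le c_0$. We call such a $w$ *admissible*.

A law is determined by its at-risk function and its failure subdensity, and both are linear under mixing. Therefore
$$\tfrac12P[\lambda_0,w]+\tfrac12P[\lambda_1,-w]=P\Big[\tfrac{1+w}2\lambda_0+\tfrac{1-w}2\lambda_1,\ 0\Big].\tag{5}$$

Let $\mathcal B$ be the convex set of complex functions $A$ with $\|A\|_\beta\le c_0$. Define
$$H(\lambda)=f(P[\lambda,0]),\qquad \lambda_{A,\theta}=\mu+\operatorname{Re}(e^{i\theta}A),\qquad \Psi(A)=\frac1{2\pi}\int_0^{2\pi}H(\lambda_{A,\theta})\,d\theta.$$
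For real $h$, identity (5) becomes
$$\tfrac12P[\lambda_{A,\theta+h},w]+\tfrac12P[\lambda_{A,\theta-h},-w]=P[\lambda_{Am,\theta},0],\qquad m=\cos h+iw\sin h.\tag{6}$$
Thus pooling multiplies $A$ by a function whose phase is controlled by the imbalance $w$ between the risk sets.

**Lemma 1.** *Suppose that $\sigma(\Gamma)=1$ and $\Gamma$ resolves $\epsilon$. Let $w$ be admissible, let $A,Am\in\mathcal B$, and assume that $d(\lambda_{A,\theta+h},\lambda_{A,\theta-h})\ge\epsilon$ for all $\theta$. Then $\Psi(Am)\le\Psi(A)+1/2$.*

*Proof.* By (6) and the second part of (4),
$$2H(\lambda_{Am,\theta})+1\le f(P[\lambda_{A,\theta+h},w])+f(P[\lambda_{A,\theta-h},-w]).$$
The average of the right side over $\theta$ does not depend on $h$. At $h=0$ it is at most $2\Psi(A)+2$, by the first part of (4). ∎

## 4 Theoretical Studies

### 4.1 Two Root-$n$ Benchmarks

Neither unequal censoring nor the form (1) slows the rate by itself.

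**Proposition 1.** *There is a constant $M$ for which the following hold for all large $n$.*

1. *With $\widehat\Lambda_c$ the Nelson–Aalen estimator in child $c$, the statistic $\min\{1,\|\widehat\Lambda_0-\widehat\Lambda_1\|_2\}$ resolves $Mn^{-1/2}$.*
2. *Restrict all pairs in Definition 2 to those with $\gamma_0=\gamma_1$. Let $\widehat R(t)$ be the fraction of $\mathcal S$ with $Y\ge t$. Then the rule with impurity $I(\mathcal S)=|\mathcal S|\int_0^1\widehat R(1-\widehat R)\,dt$ resolves $Mn^{-1/2}$.*

### 4.2 The Sharp Resolution of Impurity Rules

Define
$$\epsilon_n=n^{-(2\beta+2)/(4\beta+5)}.$$

**Theorem 1 (Lower Bound for Every Impurity).** *Under Assumption 1, there is $c>0$ such that, for every $n$, an impurity rule can resolve $\epsilon$ only if $\epsilon\ge c\,\epsilon_n$.*

**Theorem 2 (An Optimal Impurity).** *Under Assumption 1, let $K=\lceil n^{2/(4\beta+5)}\rceil$. There is a constant $M_0$ such that $\Gamma^*$ resolves $M_0\epsilon_n$ for all large $n$. Moreover, for $M\ge M_0$,*
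$$\sup_{\lambda_0=\lambda_1}\Pr(\Gamma^*>M\sqrt K)+\sup_{d\ge M\epsilon_n}\Pr(\Gamma^*\le M\sqrt K)\lesssim M^{-2}.$$

The optimal order is thus $n^{-2/5}$ for bounded hazards and $n^{-4/9}$ for Lipschitz hazards. No finite smoothness restores $n^{-1/2}$.

The exponent arises as follows. Iterating Lemma 1 shows that a rule that resolves $\epsilon$ must also react to hazards with random phases on $K\asymp\epsilon^{-1/(1+\beta)}$ bins. Reacting in $K$ directions produces noise of order $\sqrt K$ against a signal of order $n\epsilon^2$. Theorem 1 is the inequality $n\epsilon^2\gtrsim\sqrt K$.

The proof uses oscillating alternatives, but a polynomial loss remains when only exponential alternatives are of interest.

**Proposition 2.** *Let $\Gamma$ be an impurity rule, with $\sigma(\Gamma)$ as in Definition 2. Suppose that $\mathbb E\,\Gamma>2\sigma(\Gamma)$ for those pairs with $d\ge\epsilon$ in which all four hazards are constant. Then $\epsilon\gtrsim n^{-1/2+1/(8\beta+12)}$.*

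## 5 Inconsistency of Global Censored Quantile Random Forests

The impurity of GCQRF is $|\mathcal S|\widehat L(\mathcal S)$, where, in a node containing censored observations,
$$\widehat L(\mathcal S)=\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\frac{\Delta_i}{\widehat S_C(Y_i\wedge u)}\int_{\tau_L}^{\tau_U}\tau(1-\tau)\,\rho_\tau\big(Y_i\wedge u-\widehat Q(\tau)\big)\,d\tau.$$
In this section $Y=T\wedge C$, $\delta=\mathbf 1\{T\le C\}$ and $\Delta=\mathbf 1\{T\wedge u\le C\}$, and $\rho_\tau$ is the check loss. The censoring survival function $\widehat S_C$ and the quantiles $\widehat Q$ come from Nelson–Aalen estimators within the node. A split is allowed if each child has at least `nodesizeMin` distinct uncensored observations. The best allowed split among `mtry` candidate features is taken.

Fix $p\ge2$, $u>0$ and $0<\tau_L<\tau_U<1$. Let $X_1\sim\mathrm{Bernoulli}(1/2)$, and let $X_2,\dots,X_p$ be uniform and independent of $(X_1,T,C)$. Given $X_1$, let $T$ and $C$ be independent exponentials with rates
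$$(\lambda+\eta,\ \gamma_0)\ \text{ if }X_1=0,\qquad(\lambda-\eta,\ \gamma_1)\ \text{ if }X_1=1.$$

**Theorem 3 (The Relevant Feature Is Never Used).** *There is $z_0$, depending only on $(\tau_L,\tau_U)$, such that the following holds for every $\lambda\ge z_0/u$, every $\gamma_1>\gamma_0>0$ and every sufficiently small fixed $\eta>0$. Grow a GCQRF on $n$ observations with* `mtry` $\ge2$, `nodesizeMin` $=k_n$, *subsample size at least $k_n$, and at most polynomially many trees. If $k_n/\log n\to\infty$, then with probability tending to one no tree splits on $X_1$.*

On this event the predictions do not depend on $x_1$, whereas the true quantiles $-\log(1-\tau)/(\lambda\pm\eta)$ do. The forest is therefore inconsistent at every $\tau\in[\tau_L,\tau_U]$. Zhou and Peng (2024) center their limit theorems at the mean tree prediction, so there is no conflict with those results. They suggest that consistency can be obtained by adding requirements on the trees. Theorem 3 shows that large leaves and a fixed dimension are not enough.

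## 6 Discussions

Under unequal censoring, computing each node's impurity from its own responses has a polynomial statistical cost. Bias correction or a better choice of loss cannot remove it, since Theorem 1 covers all such modifications. A root-$n$ rule must use information beyond the responses of one child when it scores that child. Two-sample statistics do so. Losses built on a shared baseline hazard (LeBlanc and Crowley, 1992) or on a separately fitted censoring model (Molinaro et al., 2004) also fall outside Definition 1.

The results have limits. Resolution compares means with a noise level that is uniform over the model, and it concerns one balanced split. It is not a prediction rate for a forest. The lower bounds use censoring hazards that are bounded but may oscillate, and the optimal rule uses knowledge of $\beta$. We do not claim that the exponent in Proposition 2 is sharp. Smooth censoring hazards and adaptation to $\beta$ are left for future work.

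## Supplement Material

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality: the empirical distribution function of $k$ i.i.d. observations satisfies $\Pr(\|\widehat F-F\|_\infty>x)\le2e^{-2kx^2}$ (Massart, 1990). It also applies to subdistribution functions such as $\Pr(Y\le t,\delta=1,X=c)$, by moving the other observations to $+\infty$. In Sections A–C we normalize $\sigma(\Gamma)=1$.

### A Two Lemmas

The density of $P[\lambda,0]$ is affine in $\lambda$. Hence $H$ extends to a continuous polynomial on the space of bounded measurable functions, and it can be differentiated in any bounded direction.

**Lemma 2.** *If $\|\lambda-\mu\|_\beta\le c_0$, then for any finite collection of bounded measurable functions $g_k,\tilde g_k$,*
$$\Big|\sum_kD^2H(\lambda)[g_k,\tilde g_k]\Big|\lesssim n\,\|W\|_{L^2([0,1]^2)},\qquad W(s,t)=\sum_kg_k(s)\tilde g_k(t).$$

*Proof.* Take expectations under the null pair $P_0=P_1=P[\lambda,0]$, and put
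$$Z_i=(1-2X_i)\Big\{\frac{\delta_i}{\lambda(Y_i)}-\frac{(1-\delta_i)\mathbf 1\{Y_i<1\}}{2\mu-\lambda(Y_i)}\Big\}.$$
For small $g$, the pair $(P[\lambda+g,0],P[\lambda-g,0])$ has mixture $P[\lambda,0]$ and likelihood ratio $\prod_i\{1+Z_ig(Y_i)\}$. By (3),
$$H(\lambda+g)+H(\lambda-g)-2H(\lambda)=\mathbb E\Big[\Gamma\Big(\prod_i\{1+Z_ig(Y_i)\}-1\Big)\Big].$$
Differentiating twice at $g=0$ gives
$$2\sum_kD^2H(\lambda)[g_k,\tilde g_k]=\mathbb E\Big[\Gamma\sum_{i\ne j}Z_iZ_jW(Y_i,Y_j)\Big].$$
The $Z_i$ are bounded, satisfy $\mathbb E(Z_i\mid Y_i)=0$, and vanish when $Y_i=1$. The density of $Y_i$ on $[0,1)$ is bounded. The double sum therefore has second moment $O(n^2\|W\|_2^2)$. Since $\mathbb E\,\Gamma^2\le1$, the Cauchy–Schwarz inequality finishes the proof. ∎

The function $\Psi$ is even, so its derivative vanishes at 0. Lemma 2 then implies
$$|\Psi(A)-\Psi(\tilde A)|\lesssim n(\|A\|_\infty+\|\tilde A\|_\infty)\|A-\tilde A\|_\infty,\qquad A,\tilde A\in\mathcal B.\tag{7}$$

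Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[0,1]$ and vanishes outside $(-1,2)$. Given a function $B$ on $[0,1]$, define its *random phase*
$$\phi(t)=\sum_k\xi_k\,\chi(Kt-k).\tag{8}$$
The sum runs over the bins $U_k$ that meet the support of $B$, and the $\xi_k$ are i.i.d. uniform on $[-\pi,\pi]$. Then $|\phi|\le3\pi$, and $\|\phi^{(l)}\|_\infty=O(K^l)$ for each fixed $l$.

**Lemma 3.** *Let $A$ and $B$ be nonrandom. Suppose that $A\in\mathcal B$ and that $A+Be^{-i\phi}\in\mathcal B$ for every value of $(\xi_k)$. Then*
$$|\mathbb E_\xi\Psi(A+Be^{-i\phi})-\Psi(A)|\lesssim n\|B\|_\infty^2K^{-1/2}.$$

*Proof.* Fix $\theta$, and put $\lambda=\lambda_{A,\theta}$ and $g=\operatorname{Re}(e^{i\theta}Be^{-i\phi})$. On a bin $U_k$ occurring in (8), $\phi$ equals $\xi_k$ plus terms free of $\xi_k$. So the integral of $g\mathbf 1_{U_k}$ over $\xi_k\in[-\pi,\pi]$ is zero. It follows that $g\mathbf 1_{U_k}=\partial v_k/\partial\xi_k$ for a function $v_k$ that is supported on $U_k$, is bounded by $2\|B\|_\infty$, and vanishes at $\xi_k=\pm\pi$. For $s\in[0,1]$, integration by parts in each $\xi_k$ gives
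$$\frac d{ds}\mathbb E_\xi H(\lambda+sg)=\sum_k\mathbb E_\xi DH(\lambda+sg)\Big[\frac{\partial v_k}{\partial\xi_k}\Big]=-s\,\mathbb E_\xi\sum_kD^2H(\lambda+sg)\Big[v_k,\frac{\partial g}{\partial\xi_k}\Big].$$
By convexity of $\mathcal B$, Lemma 2 applies at $\lambda+sg$. Its kernel $W$ is bounded by $2\|B\|_\infty^2$ and is supported within $2/K$ of the diagonal. Hence $\|W\|_2\le4\|B\|_\infty^2K^{-1/2}$. Integrate over $s$ and average over $\theta$. ∎

### B Proof of Theorem 1

We may assume that $\epsilon$ is below a small constant.

**Step 1: construction.** Fix smooth complex functions $B_1,B_2$ with compact supports in $(0,1/2)$ and $(1/2,1)$, each having linearly independent real and imaginary parts. On the half-interval containing the support of $B_l$, the constant function and the primitives of $\operatorname{Re}B_l$ and $\operatorname{Im}B_l$ are linearly independent. Hence there is $c_*>0$ such that, for $l=1,2$ and $z\in\mathbb C$,
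$$\lambda_0-\lambda_1=\operatorname{Re}(zB_l)\text{ on that half-interval}\quad\Longrightarrow\quad d(\lambda_0,\lambda_1)\ge c_*|z|.\tag{9}$$

For small constants $c_1,c_2$, to be chosen in that order, set
$$K=\lfloor c_2\epsilon^{-1/(1+\beta)}\rfloor,\quad r=c_1K^{-\beta},\quad h=\frac{\epsilon}{c_*r},\quad J=\Big\lfloor\frac1{2h^2}\Big\rfloor,\quad\kappa=\cos^Jh.$$
Then $Kh\le c_2^{1+\beta}/(c_*c_1)$, which we make at most $1/2$. For small $\epsilon$, the integer $K$ is large, $J\ge1/(4h^2)\ge K^2$, and $3/4\le\kappa\le1$.

Exchange the labels of $B_1$ and $B_2$ if necessary so that
$$\Psi(rB_1)\le\Psi(rB_2).\tag{10}$$
Let $\phi$ be the random phase of $B_2$. For large $K$ it vanishes at 0 and on the half-interval containing the support of $B_1$. Put
$$w=\frac{\tan(\phi/J)}{\tan h},\qquad m=\cos h+iw\sin h=\frac{e^{i\phi/J}\cos h}{\cos(\phi/J)}.$$
For $0\le j\le J$, define
$$A_j^\pm=\pm r(\cos h)^jB_1+rB_2\,m^{j-J}.$$
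Then $A_{j+1}^\pm=A_j^\pm m$, and the endpoints are
$$A_0^\pm=\pm rB_1+\kappa^{-1}rB_2\,e^{-i\phi}\cos^J(\phi/J),\qquad A_J^\pm=\pm\kappa rB_1+rB_2.$$
Let $\tilde A^\pm$ be $A_0^\pm$ with the factor $\cos^J(\phi/J)$ deleted.

We check that these functions lie in $\mathcal B$. We have
$$m^{j-J}=(\cos h)^{j-J}\Big(\frac{1+e^{-2i\phi/J}}2\Big)^{J-j}.$$
The first factor is at most $4/3$. By the binomial theorem, the second is a convex combination of functions $e^{-is\phi}$ with $0\le s\le2$. Thus the derivatives of $A_j^\pm$ of orders $l\le\lceil\beta\rceil$ are $O(rK^l)$, uniformly in $j$ and $\xi$. Interpolation gives $\|A_j^\pm\|_\beta\lesssim rK^\beta=c_1$, and the same bound holds for $\tilde A^\pm$, $rB_1$ and $rB_2$. Choose $c_1$ so that all of them belong to $\mathcal B$.

Finally, $w(0)=0$ and $\|w'\|_\infty\lesssim K/(Jh)\lesssim Kh$. Choose $c_2$ so that $w$ is admissible.

**Step 2: iterating the phase shift.** On the half-interval of $B_1$, the hazards $\lambda_{A_j^\pm,\theta+h}$ and $\lambda_{A_j^\pm,\theta-h}$ differ by $\operatorname{Re}(zB_1)$, where
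$$|z|=2r\sin h\,(\cos h)^j\ge rh.$$
By (9), their distance is at least $\epsilon$. Applying Lemma 1 $J$ times gives, for every $\xi$,
$$\Psi(A_J^\pm)\le\Psi(A_0^\pm)+\frac1{4h^2}.\tag{11}$$

**Step 3: the oscillating endpoint.** Since $|1-\cos^J(\phi/J)|\le\phi^2/(2J)$, inequality (7) gives $|\Psi(A_0^\pm)-\Psi(\tilde A^\pm)|\lesssim nr^2/J$. Apply Lemma 3 to $\tilde A^\pm$. Since $\Psi$ is even and $J\ge K^2$, we obtain
$$\mathbb E_\xi\Psi(A_0^\pm)\le\Psi(rB_1)+O(nr^2K^{-1/2}).\tag{12}$$

**Step 4: the smooth endpoint.** Let $N=\lceil1/h\rceil\le3/(2h)$. For fixed $\theta$ and integers $|l|\le N$, put
$$y_l=H\big(\lambda_{rB_2+(l/N)\kappa rB_1,\ \theta}\big).$$
The hazards with indices $l+1$ and $l-1$ differ by $\operatorname{Re}(zB_1)$ with $|z|=2\kappa r/N\ge rh$. By (9), (5) and (4), $y_{l+1}+y_{l-1}-2y_l\ge1$ for $|l|<N$. Summing with weights $N-|l|$ gives $y_N+y_{-N}-2y_0\ge N^2$. Averaging over $\theta$ yields
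$$\tfrac12\{\Psi(A_J^+)+\Psi(A_J^-)\}\ge\Psi(rB_2)+\frac1{2h^2}.\tag{13}$$

**Step 5: conclusion.** Combining (10)–(13), we get $h^{-2}\lesssim nr^2K^{-1/2}$. Since $\epsilon=c_*rh$, this says
$$n\epsilon^2\gtrsim\sqrt K\gtrsim\epsilon^{-1/(2\beta+2)},$$
which is $\epsilon\gtrsim\epsilon_n$. ∎

### C Proof of Proposition 2

Again assume that $\epsilon$ is small. Let $K=\lceil n^{1/(2\beta+3)}\rceil$ and $r=c_1K^{-\beta}$, so that $nr^2\asymp K^3$. Let $\phi$ be the phase (8) formed from all $K$ bins. For small $c_1,c_2$, the function $w=c_2\{\phi-\phi(0)\}/K$ is admissible, and $A_s=re^{-is\{\phi-\phi(0)\}}\in\mathcal B$ for $s\in[0,1]$.

Consider the gap of the pair in (6), with $A=A_s$, as a function of $h$. By (3) it is a difference of two expectations of $\Gamma$. At $h=0$, both expectations are taken under null pairs, and their scores in $h$ have variance $O(nr^2)$. By Cauchy–Schwarz, the derivative of the gap at $h=0$ is $O(\sqrt n\,r)$.

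The average of this gap over $\theta$ is a constant minus $2\Psi(A_sm)$, and $\partial m/\partial h=iw$ at $h=0$. Hence $|D\Psi(A_s)[iwA_s]|\lesssim\sqrt n\,r$, which means $|d\Psi(A_s)/ds|\lesssim K\sqrt n\,r$. Constant phases do not change $\Psi$, so $\Psi(A_1)=\Psi(re^{-i\phi})$. Lemma 3 now gives
$$\Psi(r)-\Psi(0)\lesssim K\sqrt n\,r+nr^2K^{-1/2}\lesssim K^{5/2}.\tag{14}$$

For a constant $x$ with $\epsilon\le|x|\le r$, repeat the subdivision in Step 4 with $N=\lfloor|x|/\epsilon\rfloor$. It involves only constant hazards, at distance $2|x|/(\sqrt3N)\ge\epsilon$, and gives
$$H(\mu+x)+H(\mu-x)-2H(\mu)\ge\frac{x^2}{4\epsilon^2}.$$
For $|x|\le\min(\epsilon,r)$, the left side is $O(n\epsilon^2)$ by Lemma 2. Average over $x=r\cos\theta$ and use (14) to obtain
$$\frac{K^3}{n\epsilon^2}\lesssim K^{5/2}+n\epsilon^2.$$
This forces $n\epsilon^2\gtrsim\sqrt K$, as claimed. ∎

### D Proof of Theorem 2

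**Step 1: expansion of the impurity.** Let $\mathcal S$ be one of $\mathcal D,\mathcal D_0,\mathcal D_1$. Set $N_i=0$ and $G_i=0$ for $i\notin\mathcal S$, so that the pairs $(N_i,G_i)$, $i\le n$, are i.i.d. Write $R_{\mathcal S}(t)=\Pr(i\in\mathcal S,\,Y_i\ge t)\asymp1$, and define
$$N=\sum_iN_i,\quad\bar G=\mathbb EG,\quad\vartheta=\bar G^{-1}\mathbb EN,\quad V_i=N_i-G_i\vartheta,\quad V=\sum_iV_i.$$
The matrix $\bar G$ is block diagonal with eigenvalues of order $n$, and $\mathbb EV_i=0$.

The function $\alpha_{\mathcal S}=\psi^\top\vartheta$ is the $L^2(R_{\mathcal S}\,dt)$ projection onto $\mathcal V$ of the failure hazard of $\mathcal S$. For the parent, this hazard is $(R_0\lambda_0+R_1\lambda_1)/(R_0+R_1)$. Equivalence of norms for polynomials on each bin gives $\|\alpha_{\mathcal S}\|_\infty\lesssim1$.

Put $\ell_i(v)=2\delta_iv(Y_i)-\int_0^{Y_i}v^2$. When some member of $\mathcal S$ has $Y_i=1$, completing the square in (2) gives
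$$-I^*(\mathcal S)=\sum_{i\in\mathcal S}\ell_i(\alpha_{\mathcal S})+\mathcal R(G),\qquad \mathcal R(G)=V^\top G^{-1}V-\sum_iN_i^\top G^{-1}N_i.$$

We first bound the remainder with $G^{-1}$ replaced by $\bar G^{-1}$:
$$\mathcal R(\bar G)=\sum_{i\ne j}V_i^\top\bar G^{-1}V_j+\sum_i\big(V_i^\top\bar G^{-1}V_i-N_i^\top\bar G^{-1}N_i\big).$$
The entries of $G_i\vartheta$ are $O(K^{-1/2})$. The vector $N_i$ has at most one nonzero block, with entries $O(K^{1/2})$. Each term of the second sum is therefore $O(1/n)$.

Also $|V_i|^2\lesssim K$. Since the failure subdensity is bounded and $\psi$ is orthonormal, $\mathbb E(x^\top V_i)^2\lesssim|x|^2$ for every vector $x$. The first sum thus has second moment
$$2n(n-1)\,\mathbb E(V_1^\top\bar G^{-1}V_2)^2\lesssim K.$$
Hence $\mathbb E\,\mathcal R(\bar G)^2\lesssim K$.

By DKW, outside an event of probability $O(e^{-\log^2n})$, the number at risk in $\mathcal S$ is uniformly within $\sqrt n\log n$ of $nR_{\mathcal S}$. For large $n$, some member then has $Y_i=1$, and
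$$(1-\nu)\bar G\preceq G\preceq(1+\nu)\bar G,\qquad\nu\lesssim n^{-1/2}\log n.$$
Since $\sum_iN_i^\top\bar G^{-1}N_i\lesssim K$, it follows that
$$|\mathcal R(G)-\mathcal R(\bar G)|\lesssim\nu\{|\mathcal R(\bar G)|+K\}.$$
Here $\nu K\lesssim\sqrt K$, because $K\lesssim n^{2/5}$.

The exceptional event is negligible. Indeed, the $\ell_i(\alpha_{\mathcal S})$ are bounded, and $|I^*|\lesssim n^2K$ because $G$ dominates the identity whenever some member has $Y_i=1$. We conclude that
$$\mathbb E\Big\{I^*(\mathcal S)+\sum_{i\in\mathcal S}\ell_i(\alpha_{\mathcal S})\Big\}^2\lesssim K.\tag{15}$$

**Step 2: expansion of the gain.** Write $\alpha,\alpha_0,\alpha_1$ for the projections in the parent and the children. By (15), $\Gamma^*$ equals $\sum_i\{\ell_i(\alpha_{X_i})-\ell_i(\alpha)\}$ up to an error with second moment $O(K)$. For $v\in\mathcal V$,
$$\mathbb E\{\ell_i(v)\mid X_i=c\}=\int R_c\{\alpha_c^2-(v-\alpha_c)^2\}.$$
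The i.i.d. summands therefore have mean
$$\mathcal E=\tfrac12\sum_{c=0}^1\int R_c(\alpha_c-\alpha)^2.$$
Their second moment is $O(\mathcal E)$, because the projections are bounded. Hence
$$\mathbb E(\Gamma^*-n\mathcal E)^2\lesssim K+n\mathcal E.\tag{16}$$
Moreover, $\alpha$ minimizes $\sum_c\int R_c(\alpha_c-v)^2$ over $v\in\mathcal V$, so $\mathcal E\asymp\|\alpha_0-\alpha_1\|_2^2$.

**Step 3: the effect of censoring on the projections.** Let $\Pi$ be the unweighted projection onto $\mathcal V$, and put $e_c=\lambda_c-\Pi\lambda_c$. Then $\|e_c\|_\infty\lesssim K^{-\beta}$. Since $R_c$ is Lipschitz, it is within $O(1/K)$ of a function $\tilde R_c$ that is constant on each bin. For $v=\alpha_c-\Pi\lambda_c$ we have $\tilde R_cv\in\mathcal V$, so
$$\int R_cv^2=\int R_cve_c=\int(R_c-\tilde R_c)ve_c\lesssim K^{-1-\beta}\|v\|_2.$$
Thus $\|\alpha_c-\Pi\lambda_c\|_2\lesssim K^{-1-\beta}\asymp\epsilon_n$.

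For a null pair this gives $n\mathcal E\lesssim n\epsilon_n^2\asymp\sqrt K$. By (16), $\sigma(\Gamma^*)\lesssim\sqrt K$.

For a general pair, $e_c$ integrates to zero on every bin, so $\sup_t|\int_0^te_c|\lesssim K^{-1-\beta}$. Therefore
$$d(\lambda_0,\lambda_1)\le\|\Pi\lambda_0-\Pi\lambda_1\|_2+O(\epsilon_n)\le\|\alpha_0-\alpha_1\|_2+O(\epsilon_n).$$
If $d\ge M\epsilon_n$ with $M$ large, then $n\mathcal E\gtrsim M^2\sqrt K$, and (16) gives
$$\mathbb E(\Gamma^*-n\mathcal E)^2\lesssim(n\mathcal E)^2/M^2.$$
For $M\ge M_0$ with $M_0$ large, this implies $\mathbb E\,\Gamma^*\ge n\mathcal E/2>\max\{2\sigma(\Gamma^*),M\sqrt K\}$. Both error bounds follow from Chebyshev's inequality. ∎

### E Proof of Proposition 1

For part 1, let $\zeta_n$ be the largest uniform error of the four empirical subdistribution functions of $Y$ indexed by $(X,\delta)$. DKW gives $\mathbb E\zeta_n^2\lesssim1/n$. For one child, let $R$ and $F^{\rm obs}$ be its at-risk and observed-failure functions, both taken jointly with the event $X=c$. Then
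$$\widehat\Lambda_c(t)-\Lambda_c(t)=\int_0^t\Big(\frac1{\widehat R}-\frac1R\Big)d\widehat F^{\rm obs}+\int_0^t\frac{d(\widehat F^{\rm obs}-F^{\rm obs})}R.\tag{17}$$
Since $R$ is monotone and bounded below, integration by parts shows that (17) is uniformly $O(\zeta_n)$ when $\zeta_n$ is below a small constant. The truncated statistic is therefore always within $O(\zeta_n)$ of $\min(1,d)$, which proves the claim.

For part 2, let $n_0,n_1$ be the child sizes. The gain equals $(n_0n_1/n)\|\widehat R_0-\widehat R_1\|_2^2$, and is zero if a child is empty. Given the sizes, $\widehat R_c$ is a mean of bounded i.i.d. elements of $L^2$, so $\mathbb E\|\widehat R_c-R_c\|_2^4\lesssim n_c^{-2}$. When $\gamma_0=\gamma_1$, we have $\|R_0-R_1\|_2\asymp d$. The noise level is thus $O(1)$, while Jensen's inequality gives an expected gain of order at least $nd^2$. ∎

### F Proof of Theorem 3

**Step 1: the limiting loss.** Define
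$$q(v)=\int_{\tau_L}^{\tau_U}\tau(1-\tau)\min\{(1-\tau)v,\ \tau(1-v)\}\,d\tau,\qquad\Phi(F)=\int_0^uq(F(y))\,dy.$$
The function $q$ is concave and continuously differentiable. It is positive on $(0,1)$ and zero at the endpoints. Also $q'>0$ on $[0,\tau_L]$ and $q'<0$ on $[\tau_U,1]$. Choose $z_0$ so that, for all $z\ge z_0$,
$$1-e^{-z}>\tau_U,\qquad z\,q(1-e^{-z})<\int_0^zq(1-e^{-y})\,dy.\tag{18}$$

Let $P$ be the law of $(Y,\delta)$ in group 0, in group 1, or in their equal mixture. Let $1-F$ and $S_C$ be the survival functions generated by its two cause-specific hazards, so that $P(Y\ge t)=\{1-F(t)\}S_C(t)$. For small $\eta$, the function $F$ is continuous and strictly increasing, with $F(u)>\tau_U$.

Suppose the empirical subdistribution functions of a sequence of samples converge uniformly to those of $P$. The samples eventually contain censored observations. By the argument for (17), both Nelson–Aalen estimators converge uniformly on $[0,u]$, so $\widehat Q\to F^{-1}$ uniformly on $[\tau_L,\tau_U]$. Weighting $P$ by $\Delta/S_C(Y\wedge u)$ gives $Y\wedge u$ the law of $T^*\wedge u$, where $T^*\sim F$. Since
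$$\mathbb E\rho_\tau\{T^*\wedge u-F^{-1}(\tau)\}=\int_0^u\min\{(1-\tau)F,\ \tau(1-F)\}\,dy,$$
it follows that $\widehat L\to\Phi(F)$.

**Step 2: the limiting gain is negative.** Let $F_0,F_1,F_*$ correspond to the two groups and their mixture, and put $\omega=(\gamma_1-\gamma_0)/2$. The hazard of $F_*$ is the risk-set weighted average of the two failure rates, which is the contaminated hazard of Cui et al. (2022). It equals
$$\lambda+\eta\tanh\{(\omega-\eta)t\}.$$
Set $F(y)=1-e^{-\lambda y}$ and $g(y)=\int_0^y\tanh(\omega t)\,dt$. The first-order terms of $\Phi(F_0)$ and $\Phi(F_1)$ in $\eta$ cancel, so
$$\mathcal G:=\Phi(F_*)-\frac{\Phi(F_0)+\Phi(F_1)}2=\eta\int_0^uq'(F(y))\,e^{-\lambda y}g(y)\,dy+o(\eta).$$
The function $q'(F(y))$ changes sign from positive to negative at some $y_0\in(0,u)$, and $g(y)/y$ is positive and increasing. With $z=\lambda u$, the integral is therefore at most
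$$\frac{g(y_0)}{y_0}\int_0^uq'(F(y))\,e^{-\lambda y}y\,dy=\frac{g(y_0)}{\lambda^2y_0}\Big\{z\,q(1-e^{-z})-\int_0^zq(1-e^{-y})\,dy\Big\}.$$
This is negative by (18). Hence $\mathcal G<0$ for all small $\eta>0$.

**Step 3: the trees.** For $\zeta>0$, call a set of observations *regular* if its four empirical subdistribution functions of $Y$, indexed by $(X_1,\delta)$, are uniformly within $\zeta$ of their population values. By Step 1, we can fix $\zeta$ so that both of the following hold.

- Splitting a regular set on $X_1$ has gain per observation less than $\mathcal G/2$.
- Splitting a regular set into two regular sets has gain per observation greater than $\mathcal G/2$.

Condition on the features $X_2,\dots,X_p$ and on the first subsample drawn for each tree. Rectangles in these features cut at most $(n+1)^{2p}$ subsets from each subsample, and each subset is an i.i.d. sample of $(X_1,Y,\delta)$. By DKW and a union bound, with probability tending to one every such subset of size at least $k_n$ is regular, simultaneously for all trees. In particular, each subsample contains an uncensored observation and is not redrawn.

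Work on this event, and consider a node none of whose ancestors was split on $X_1$. It is regular, and so are the children of any allowed split on $X_2,\dots,X_p$. If the split on $X_1$ is allowed, the node has at least $2k_n$ distinct uncensored observations. Each continuous feature then also offers an allowed split. Since `mtry` $\ge2$, at least one continuous feature is a candidate, and its gain exceeds that of $X_1$. By induction from the root, no tree splits on $X_1$. ∎
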